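# Learning Deep Nonoverlapping Perceptron Networks from Random Examples via Modular Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonoverlapping perceptron network is a tree of linear threshold gates in which every input is read once. Such networks have been known since 1994 to be learnable with membership queries. Polynomial-time learning from random examples alone has required either special gates, or constant depth together with weights in $\{-1,0,1\}$. We remove these restrictions. Our algorithm learns every nonoverlapping perceptron network on $n$ bits to error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$ under any product distribution. The architecture is unknown, and the depth, fan-in and real weights are arbitrary. The algorithm reads a tree off a normalized Hessian of the mean label and then merges rounded conditional expectations along this tree. It never estimates a weight.

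## 1 Introduction

Networks in which each unit feeds only one other unit are among the oldest test cases for the theory of multilayer learning. With threshold activations they are called nonoverlapping perceptron networks, $\mu$-perceptron networks, or read-once weighted threshold formulas. Hancock, Golea and Marchand [2] learned them in polynomial time using examples and membership queries. Without queries, the distribution-free problem is cryptographically hard [7, 8]. This leaves a natural question: can these networks be learned from random examples when the inputs are independent?

Several special cases were solved in the 1990s [3, 4, 5, 6]. For threshold gates of unbounded fan-in, the strongest result we know is that of Marchand and Hadjifaradji [4], which needs constant depth and weights in $\{-1,0,1\}$. To our knowledge the general question has remained open even for the uniform distribution. Both restrictions reflect real obstacles. A layerwise learner may amplify its error at each of up to $n-1$ layers. Moreover, first-order moments determine a gate with real weights only with a superpolynomial loss of precision [10].

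In this paper we answer the question affirmatively. Our starting point is the idea behind the Deep Tensor Decomposition of Oymak and Soltanolkotabi [1]. In a nonoverlapping network, the derivative with respect to an input is a product of gains along one path, so label-weighted moments have a rank-one structure. They use an approximate form of this structure to estimate the kernels of a known convolutional architecture. For threshold gates the factorization is exact, and we use it to find an unknown architecture.

Two further ingredients are needed. First, the rank-one tests may accept sets that are not subtrees. We show that they can hide a true gate only if it is essentially an AND or an OR, in which case the mistake is harmless. Second, the recovered tree can be rebalanced into pieces whose effect on the output is summarized by a single number. These numbers can be learned with a constant-factor loss at each of logarithmically many levels.

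## 2 Problem formulation and models

**Definition 2.1 (Nonoverlapping perceptron network).** Consider a rooted tree whose leaves are the inputs $1,\dots,n$, where $n\ge2$, and whose internal nodes have at least two children. On $x\in\{0,1\}^n$, leaf $i$ computes $h_i=x_i$, and an internal node $v$ computes
$$h_v=\mathbf 1\Big\{\sum_{c\text{ child of }v}w_ch_c\ge\theta_v\Big\},\qquad w_c,\theta_v\in\mathbb R .$$
The output $f$ is the function computed at the root. We write $L_v$ for the set of leaves below $v$.

- **Data.** The learner receives independent pairs $(x,f(x))$. The bits $x_i$ are independent, with an unknown mean vector $p\in[0,1]^n$.
- **Multilinear extension.** $F(q)$ is the expectation of $f$ when the mean vector is $q$. Its partial derivatives are written $\partial_iF$ and $\partial_{ij}F$.
- **Influence.** We set $I_i=|\mathrm{Cov}(f,x_i)|=p_i(1-p_i)|\partial_iF(p)|$.
- **Partial averages.** For $S\subseteq[n]$ we set $f_S=\mathbb E[f\mid x_S]$. To *resample* $S$ is to replace $x_S$ by an independent copy.

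## 3 Algorithm: TreeMerge

Given $\varepsilon\in(0,1)$ and a sufficiently large absolute constant $C_0$, put
$$N=\lceil 100n^4/\varepsilon\rceil,\quad \eta=N^{-3},\quad \sigma=\frac{\eta}{5n},\quad t=(\sigma/n)^{C_0},\quad \tau=t^{10},\quad\gamma=\tau^{15}.$$
The basic statistic is the normalized Hessian
$$K_{ij}(q)=\frac{\partial_{ij}F(q)}{\partial_iF(q)\,\partial_jF(q)} .$$
The path factorization implies that, for $i\in L_v$ and $l\notin L_v$, the entry $K_{il}$ does not depend on $i$. This suggests the following standard notion.

**Definition 3.1 (Modules and blocks).** Suppose the unordered pairs of a set $V$ are colored. A nonempty $M\subseteq V$ is a *module* if, for each $l\in V\setminus M$, all pairs $\{i,l\}$ with $i\in M$ have the same color. A module is a *block* if every module that meets it either contains it or is contained in it.

The blocks form a tree under inclusion, called the modular decomposition. Its root is $V$ and its leaves are the singletons.

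**Stage 1: finding a tree.**

1. Estimate each $I_i$ within $\tau/2$. Let $V$ consist of the inputs whose estimate is at least $3\tau/2$. If $V$ is empty, output the majority label and stop.
2. Let $Q$ consist of the vectors obtained from $p$ by overwriting at most seven coordinates in $V$ with values from $\{\frac14,\frac12,\frac34\}$. Estimate $K_{ij}(q)$ within $\gamma$ for all $q\in Q$ and distinct $i,j\in V$.
3. For each $q$, sort the estimates and cut the list at every gap larger than $2\gamma$. Give two pairs the same color if no $q$ separates them.
4. Compute the blocks. For each block with children $C_1,\dots,C_k$, in any order, add the sets $C_1\cup\dots\cup C_j$ for $1<j<k$. The result is a binary tree $T$ of subsets of $V$.

A *segment* of $T$ is a set $D\setminus D'$, where $D$ is a node of $T$ and $D'$ is either empty or a proper descendant of $D$. There are $O(n^2)$ segments.

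**Stage 2: merging.** For each segment $S$, in order of increasing size, we construct an estimate $\varphi_S:\{0,1\}^S\to\{0,\frac1N,\dots,1\}$ of $f_S$.

1. If $|S|\ge2$, consider every partition of $S$ into segments $S_1,\dots,S_k$ with $2\le k\le30$. Its *cells* are the level sets of $(\varphi_{S_1},\dots,\varphi_{S_k})$. If $S=\{i\}$, use the two level sets of $x_i$.
2. Each partition gives a candidate table. If it has $J$ cells, estimate $\mathbb E[f\mathbf 1_c]$ and $\mathbb P(c)$ within $1/(4JN)$ for each cell $c$. Assign to $c$ the grid value $y$ that minimizes $|\widehat{\mathbb E}[f\mathbf 1_c]-y\,\widehat{\mathbb P}(c)|$.
3. For all candidates $\varphi,\varphi',\varphi''$, estimate $\mathbb E[(f-\varphi)\,\mathrm{sign}(\varphi'-\varphi'')]$ within $1/N$. Let $\varphi_S$ be the candidate $\varphi$ whose largest absolute estimate is smallest.

The output is $\hat f=\mathbf 1\{\varphi_V\ge\frac12\}$.

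## 4 Main results

We state a guarantee for each stage and then combine the two. Theorems 4.2 and 4.3 assume that every estimate has its prescribed accuracy.

### 4.1 Structure of the recovered tree

We do not need $T$ to equal the true tree. It is enough that it supplies many sets of the following kind.

**Definition 4.1 (Ordered sets).** A set $S$ is *$\eta$-ordered* if there is a function $s:\{0,1\}^S\to\mathbb R$ such that
$$\mathbb P\big(s(x_S)\le s(x'_S)\text{ and }f(x)>f(x')\big)\le\eta,$$
where $x'$ is obtained from $x$ by resampling $S$.

For example, the inputs below several children of one gate are $0$-ordered, with $s$ equal to their partial weighted sum up to sign.

**Theorem 4.2.** Let $f$ be a nonoverlapping perceptron network and let $T$ be the tree from Stage 1. Then every segment of $T$ is a disjoint union of at most six $\eta$-ordered segments.

No margin or nondegeneracy condition is imposed on the gates.

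### 4.2 Accuracy of the merged estimates

**Theorem 4.3.** Let $f$ be any Boolean function. Let $T$ be a binary tree on $V\subseteq[n]$ in which every segment is a disjoint union of at most six $N^{-3}$-ordered segments. Then, for every segment $S$, Stage 2 satisfies
$$\mathbb E|f_S-\varphi_S|\le 38|S|^4/N .$$

The bound does not involve the depth of $T$. The learner also need not know which segments are ordered.

### 4.3 Learning the network

**Theorem 4.4 (Main theorem).** Let $f$ be a nonoverlapping perceptron network on $n$ bits with arbitrary architecture, real weights and thresholds. Let the inputs follow an arbitrary unknown product distribution. Using $\mathrm{poly}(n,1/\varepsilon,\log(1/\zeta))$ time and random examples, TreeMerge outputs with probability at least $1-\zeta$ a polynomial-time computable hypothesis $\hat f$ with
$$\mathbb P\big(\hat f(x)\ne f(x)\big)\le\varepsilon .$$

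The algorithm uses its data only to estimate bounded expectations to inverse-polynomial accuracy. It is therefore a statistical query algorithm. By Kearns's simulation [13], it also tolerates random label noise of any constant rate below $1/2$.

## 5 Related work

**Nonoverlapping networks:** The algorithm of [2] handles all weights and distributions but needs membership queries. Without queries, Schapire [5] treats read-once AND/OR/NOT formulas under product distributions. Goldman, Kearns and Schapire [6] treat logarithmic-depth read-once majority formulas. Golea, Marchand and Hancock [3] treat restricted architectures with binary weights.

Closest to our result, [4] identifies constant-depth networks with weights in $\{-1,0,1\}$ under product distributions. Its test uses strong unimodality of the law of a gate's input sum, which fails for general weights. For the whole class, the best earlier bound we know is the $2^{\tilde O(\sqrt n)}$ bound at constant accuracy that follows from learning monotone functions [9]. Recent polynomial-time results on the hypercube concern a single halfspace with noise [11] or deep targets with sparse hierarchical Fourier spectra [12].

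**Factorization and decomposition:** We take the path-gain view of moments from [1]. The underlying chain rule for multilinear extensions is classical [16]. Detecting subfunctions by ratios of derivatives goes back to Leontief [17] and also appears in [18, 19].

Rounding totally ordered states by their acceptance probabilities is due to Meka and Zuckerman [20], and it was used for learning with queries in [21]. We also use tree balancing [22] and minimum-distance selection [23]. Lemma 7.3 uses Chow's device [24] of correlating a function with a polynomial of the same sign. Our main new steps are the rigidity statement for threshold gates (Lemma 7.6) and its use in Theorem 4.2.

## 6 Conclusion

We have shown that random examples from a product distribution suffice to learn nonoverlapping perceptron networks in polynomial time, whatever their depth and weights. The exponent of the polynomial is large, and we have not tried to optimize it. The hypothesis is a tree of lookup tables. Whether a perceptron network can be returned in polynomial time remains open.

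## 7 Proofs

Throughout, $X\lesssim Y$ means $X\le(n/\sigma)^CY$ for an absolute constant $C$ that does not depend on $C_0$. We write $z^{J\to y}$ for $z$ with the coordinates in $J$ overwritten by $y$.

The complement of a threshold gate is a threshold gate, so all negations can be pushed to the leaves. Complementing an input preserves the influences, the normalized Hessians over $Q$, and Definition 4.1. We therefore assume that all weights are nonnegative.

### 7.1 Useful lemmas and definitions

Let $H_v$ be the multilinear extension of $h_v$, and let $g_v$ be that of the gate at $v$. The children of $v$ are independent, so $H_v=g_v((H_c)_c)$. Conditioning on $h_v$ gives
$$F=F_v^0+\pi_vH_v,\qquad \pi_c=\pi_v\,\partial_cg_v\quad\text{for each child $c$ of $v$}.\tag{1}$$
Here $F_v^0$ and the path gain $\pi_v$ lie in $[0,1]$ and depend only on coordinates outside $L_v$. In particular, $I_i=\pi_v(p)\mathrm{Cov}(h_v,x_i)$ for $i\in L_v$, and
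$$\max_{i\in L_v}I_i\ \le\ \pi_v(p)\mathrm{Var}(h_v)\ \le\ \sum_{i\in L_v}I_i .\tag{2}$$
The first inequality holds because $\mathrm{Cov}(h,x_i)\le\mathrm{Var}(h)$ for Boolean $h$. The second is the Efron–Stein inequality for a monotone Boolean function. Resampling a set $J$ one coordinate at a time shows that it changes $f$ with probability at most $2\sum_{i\in J}I_i$.

**Lemma 7.1.** Let $\Phi$ be multilinear and nonnegative on $[0,1]^k$. If $m'$ is obtained from $m$ by moving at most $r$ coordinates to values in $[\lambda,1-\lambda]$, then $\Phi(m')\ge\lambda^r\Phi(m)$.

*Proof.* The same inequality holds pointwise between the two product measures. ∎

**Lemma 7.2 (Modular decomposition [14, 15]).** For any coloring of the unordered pairs of $V$, the tree of blocks is computable in polynomial time. If a union of at least two, but not all, children of a block $P$ is a module, then all pairs joining different children of $P$ have the same color.

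The next lemma shows that three coordinates suffice to detect a unimodal function of a linear form, regardless of the weights.

**Lemma 7.3.** Let $z$ consist of at most $n$ independent bits, and let $X=\sum_jw_jz_j$ with $w_j\ge0$. Let $\psi(z)$ be a function of $X$ that is first nondecreasing and then nonincreasing. Suppose $|\mathbb E\psi(z^{J\to y})|\le\delta$ for all $|J|\le3$ and $y\in\{0,1\}^J$. Then $\mathbb E|\psi|\le37n^5\delta$.

*Proof.* If $\psi\le0$ on the cube, take $J=\emptyset$. Otherwise choose $r_1<r_2$, neither of which is a value of $X$, such that $\psi>0$ exactly when $r_1<X<r_2$.

Put $\Omega=\sum_jw_j$. Define $\ell_r=1$ for $r<0$, $\ell_r=-1$ for $r>\Omega$, and
$$\ell_r(z)=\begin{cases}\sum_j\min\{w_j/r,\,2\}\,z_j-1,&0<r\le\Omega/2,\\[2pt] 1-\sum_j\min\{w_j/(\Omega-r),\,2\}\,(1-z_j),&\Omega/2<r<\Omega.\end{cases}$$
If no truncated term is nonzero, then $\ell_r=(X-r)/\min\{r,\Omega-r\}$. Otherwise $|\ell_r|\ge1$. In all cases $\ell_r$ has the sign of $X-r$. Hence
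$$\Psi:=-\psi\,\ell_{r_1}\ell_{r_2}=|\psi\,\ell_{r_1}\ell_{r_2}| .$$
The product $\ell_{r_1}\ell_{r_2}$ is a combination of products of at most two literals, with absolute coefficients summing to at most $9n^2$. Thus $\mathbb E\Psi(z^{j\to e})\le9n^2\delta$ for every $j$ and $e\in\{0,1\}$.

Suppose $X(z)<r_1$. Let $j$ maximize $w_jz_j$ and put $z'=z^{j\to0}$. For $r\in\{r_1,r_2\}$ we have $X(z')\le(1-1/n)r$, and therefore $|\ell_r(z')|\ge1/n$. Unimodality gives $\psi(z')\le\psi(z)\le0$. It follows that $|\psi(z)|\le n^2\Psi(z')$. If $X(z)>r_2$, the same argument applies after setting to $1$ a coordinate that maximizes $w_j(1-z_j)$.

Summing over $j$ and $e$ gives $\mathbb E\max\{-\psi,0\}\le18n^5\delta$. Since $|\mathbb E\psi|\le\delta$, the lemma follows. ∎

### 7.2 Structure of the recovered tree (Proof of Theorem 4.2)

We have $I_i\ge\tau$ on $V$ and $I_i<2\tau$ off $V$. By Lemma 7.1, $\partial_iF(q)\ge4^{-7}\tau$ for $i\in V$ and $q\in Q$, so $K$ is well defined.

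Pairs with equal true values of $K$ at every $q$ receive the same color. Conversely,
$$|K_{ij}(q)-K_{i'j'}(q)|\le n^2\gamma\quad\text{for pairs of the same color and all }q\in Q.\tag{3}$$
For $i\in L_v\cap V$ and $l\in V\setminus L_v$, equation (1) gives $K_{il}=\partial_l\pi_v/(\pi_v\,\partial_lF)$. This does not depend on $i$. Hence **every nonempty set $L_v\cap V$ is a module.**

Call an input *major* if $I_i\ge\sigma$. All major inputs lie in $V$. Write $S^*$ for the set of major inputs in $S$, and $W$ for the set of all non-major inputs in $[n]$. A node $v$ is *visible* if $L_v\cap V\neq\emptyset$ and *major* if $L_v^*\neq\emptyset$.

**Bundles.** A set $S$ is a *bundle* of a gate $v$ if $S^*$ is the union of the sets $L_c^*$ over some children $c$ of $v$. For a block $P$ with $|P^*|\ge2$, let $v(P)$ be the lowest node with $P^*\subseteq L_{v(P)}$. For each visible child $c$ of $v(P)$, the module $L_c\cap V$ does not contain $P$. It therefore lies inside $P$ or is disjoint from $P$. Thus $P$ is a bundle of $v(P)$. A set with at most one major input is trivially a bundle.

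**Hidden gates.** A node $u$ *straddles* a block $P$ if $L_u^*$ meets at least two children of $P$ and $P^*\not\subseteq L_u$. The module $L_u\cap V$ is then a union of at least two, but not all, children of $P$, so Lemma 7.2 applies to $P$. Also, $P$ is the smallest block containing $L_u^*$, so $u$ straddles no other block.

For each visible child $c$ of such a node $u$, the module $L_c\cap V$ either lies inside one child of $P$ or is a union of several. We put the visible children that lie inside the same child of $P$ into one *group*. Every other visible child forms a group by itself. Inputs of $V$ below different groups then belong to different children of $P$.

We say that $u$ *splits* $P$ if it straddles $P$ and has major children in at least two groups. In that case, fix a major child $d$ of least weight, and let $Z_u$ be the set of major children outside the group of $d$. If $u$ straddles $P$ without splitting it, then $u$ has exactly one major child, and that child also straddles $P$.

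The *dual* of $f$ is $1-f(\mathbf 1-x)$, taken under the mean vector $\mathbf 1-p$. Duality preserves the tree and the weights, and it changes the sign of $K$. We keep the same coloring when passing to the dual.

**Lemma 7.4.** Fix a block $P$. For either $f$ or its dual, every gate $u$ that splits $P$ satisfies:

(a) $\mathbb P(h_u=1,\ h_c=0)\lesssim t^{1/4}$ for all $c\in Z_u$;

(b) $\mathbb P(h_u=0\text{ and flipping }x_l\text{ changes }f)\lesssim t^{1/2}$ for all $l\in P^*\setminus L_u$.

We prove this in Section 7.2.1. Using it, we define an auxiliary monotone network $\tilde f$, in which we allow gates with a single child. Replace the gate $G_u$ at each splitting node by
$$\Big(\bigwedge_{c\in Z_u}z_c\Big)\wedge G_u(z^{Z_u\to\mathbf 1}),\tag{4}$$
or by the dual expression when Lemma 7.4 holds for the dual. We implement (4) in two layers. The lower layer has the gate $G_u(z^{Z_u\to\mathbf 1})$ and, for each group meeting $Z_u$, an AND of that group's major children. Consequently, for each group of a splitting gate that contains a major child, the major inputs below the group are exactly those below some node of $\tilde f$.

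Call $x$ *regular* if every replaced gate agrees with its replacement on the true values of its children. By Lemma 7.4(a), $x$ fails to be regular with probability $\lesssim t^{1/4}$. For regular $x$, induction from the leaves gives $\tilde h_v(x)=h_v(x)$ at every original node $v$.

**Lemma 7.5.** A set $S\subseteq V$ is $\eta$-ordered in each of the following cases:

(i) $S$ is a bundle;

(ii) $S^*=L_u^*\setminus L_{u'}^*$ for nodes $u,u'$ of $\tilde f$ with $\emptyset\neq L_{u'}^*\subseteq L_u^*$;

(iii) $S$ is a union of children of a block.

The proof is in Section 7.2.2. We now deduce the theorem.

Consider a segment $D\setminus D'$. If it is a singleton or a union of children of a block, it is already ordered. Otherwise $D$ is a union of children of a block, and $D'$ lies strictly inside one of these children, say $C$. Let $P'$ be the smallest block containing $D'$. Then
$$D\setminus D'=(D\setminus C)\cup(C\setminus P')\cup(P'\setminus D').$$
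Here and below we discard empty pieces. The first and last pieces are segments of type (iii). It remains to cut $C\setminus P'$ into at most four ordered segments. If $P'$ has no major input, then $C\setminus P'$ is a bundle, because $C$ is one.

Otherwise let $C=P_0\supset P_1\supset\dots\supset P_k=P'$ be the path of blocks. Call $P_i$ *marked* if $P_i^*=L_u^*$ for some node $u$ of $\tilde f$. We claim that
$$P_{i+1}\text{ is unmarked}\quad\Longrightarrow\quad v(P_{i+1})=v(P_i).\tag{5}$$
An unmarked block on this path has at least two major inputs, so both sides are defined. Suppose that $u=v(P_{i+1})$ differs from $v(P_i)$. Then $P_i^*\not\subseteq L_u$, so the module $L_u\cap V$ lies inside $P_i$. Since $P_{i+1}$ is unmarked, $L_u^*$ also meets another child of $P_i$. Thus $u$ straddles $P_i$. The children of $u$ that meet $P_{i+1}$ form one group, whose major inputs are $P_{i+1}^*$. There is also a major child outside this group. Hence $u$ splits $P_i$, and $P_{i+1}$ is marked by the construction of $\tilde f$. This contradiction proves (5).

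If none of $P_1,\dots,P_k$ is marked, then (5) shows that $P_0$ and $P_k$ are bundles of the same gate. Their difference is then a bundle. Otherwise let $P_a$ and $P_b$ be the first and last marked blocks among them, and write
$$P_0\setminus P_k=(P_0\setminus P_{a-1})\cup(P_{a-1}\setminus P_a)\cup(P_a\setminus P_b)\cup(P_b\setminus P_k).$$
The first and fourth segments are bundles by (5). The second has type (iii) and the third has type (ii). This proves Theorem 4.2. ∎

#### 7.2.1 Proof of Lemma 7.4

We reduce the lemma to a statement about a single gate, which is proved in Section 7.2.3.

**Lemma 7.6 (Rigidity of threshold gates).** Let $G(z)=\mathbf 1\{\sum_jw_jz_j\ge\theta\}$ have nonnegative weights and at most $n$ independent inputs with mean vector $m$. Let $g$ be its multilinear extension, and partition its inputs into $A$ and $B$. For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, put
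$$R=\alpha+\beta g,\qquad\Delta_{ij}=R\,\partial_{ij}g-\beta\,\partial_ig\,\partial_jg .$$
Assume that:

- $R(m)\ge\sigma/2$;
- $|\Delta_{ij}(m')|\le\delta\le1$ for all $i\in A$, $j\in B$, and all mean vectors $m'$ that differ from $m$ in at most seven coordinates;
- $c\in A$ and $d\in B$ satisfy $w_c\ge w_d$ and $\mathrm{Cov}(G,z_c),\mathrm{Cov}(G,z_d)\ge\sigma/2$.

Then $\alpha\lesssim\delta^{1/2}$ and $g(m^{c\to0})\lesssim\delta^{1/4}$.

We may assume that some gate splits $P$. All pairs joining different children of $P$ then have one color. After passing to the dual if necessary, one such pair has $K(p)\ge0$. By (3), all of them have $K(p)\ge-n^2\gamma$.

Let $u$ split $P$, and fix $l\in P^*\setminus L_u$. Put
$$g=g_u,\quad m=(H_e(p))_{e\text{ child of }u},\quad \pi=\pi_u(p),\quad \alpha=\partial_lF_u^0(p),\quad\beta=\partial_l\pi_u(p),$$
and define $R$ and $\Delta$ as in Lemma 7.6. The numbers $\alpha$ and $\alpha+\beta$ are the probabilities that flipping $x_l$ changes $f$, given $h_u=0$ and $h_u=1$ respectively. Moreover $R(m)=\partial_lF(p)\ge\sigma$. By (1) and (2), we have $\pi\ge\sigma$, and every major child $e$ satisfies
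$$\mathrm{Cov}(G_u,z_e)=\mathrm{Var}(z_e)\,\partial_eg(m)\ge\sigma .$$
Let $B$ consist of the group of $d$ and all invisible children. Let $A$ consist of the remaining children.

*Visible children.* Take visible $e\in A$ and $e'\in B$, and inputs $i\in L_e\cap V$ and $j\in L_{e'}\cap V$. If $q\in Q$ overwrites only coordinates in $L_u$, the chain rule gives
$$K_{ij}=\frac{\partial_{ee'}g}{\pi\,\partial_eg\,\partial_{e'}g},\qquad K_{il}=\frac{\beta}{\pi R},\qquad \Delta_{ee'}=\pi R\,\partial_eg\,\partial_{e'}g\,(K_{ij}-K_{il}).$$
Here $g$ and its derivatives are evaluated at the children's means under $q$. Both $\{i,j\}$ and $\{i,l\}$ join different children of $P$. By (3), $|\Delta_{ee'}|\le n^2\gamma$ at these points.

Now choose up to seven visible children, and one input of $V$ below each. Overwriting that input by $\frac14,\frac12,\frac34$ gives three equally spaced values of the child's mean, with spacing at least $\tau/4$. The polynomial $\Delta_{ee'}$ has degree at most two in each coordinate. Lagrange interpolation therefore gives
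$$|\Delta_{ee'}(m')|\le(32/\tau^2)^7n^2\gamma\lesssim\tau\tag{6}$$
whenever $m'$ differs from $m$ in at most seven coordinates, all of them visible.

We also have $\beta=\pi R(m)K_{il}(p)\ge-n^2\gamma$. If $\beta<0$, replace it by $0$. This preserves $R(m)\ge\sigma$ and the bound $|\Delta_{ee'}|\lesssim\tau$.

*Invisible children.* Call a child *rare* if its variance is less than $t$. The mean of a non-rare child lies in $[t,1-t]$. If $e$ is invisible and not rare, then (2) gives $\pi\,\partial_eg(m)\mathrm{Var}(z_e)\le2n\tau$, so $\partial_eg(m)\lesssim\tau/t$. By Lemma 7.1,
$$\partial_eg(m')\lesssim\tau/t^9=t\tag{7}$$
whenever $m'$ differs from $m$, apart from coordinate $e$, in at most eight coordinates, all of them non-rare.

Suppose that $m'$ differs from $m$ in at most seven coordinates, all non-rare, and that $e\in A$ and $e'\in B$ are non-rare. If $e'$ is invisible, then (7) bounds both $\partial_{e'}g$ and $|\partial_{ee'}g|$ at $m'$. If $e'$ is visible, then by (7), returning the invisible coordinates of $m'$ to their values in $m$ changes $\Delta_{ee'}$ by $\lesssim t$. After that, (6) applies. In both cases $|\Delta_{ee'}(m')|\lesssim t$.

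*Rare children.* Fix each rare child at its more likely value. This changes $g$ by at most $2nt$, uniformly in the other coordinates. No major child is rare. For large $C_0$, the resulting gate therefore satisfies the hypotheses of Lemma 7.6 with $\delta\lesssim t$, for $d$ and every $c\in Z_u$.

We obtain $g(m^{c\to0})\lesssim t^{1/4}$ and $\alpha\lesssim t^{1/2}$, which imply (a) and (b). ∎

#### 7.2.2 Proof of Lemma 7.5

It suffices to find a function $s$ of $(x_{S^*},x_W)$ such that
$$\mathbb P\big(s(x)\le s(x'),\ f(x)>f(x')\big)\lesssim t^{1/4}\tag{8}$$
when $x'$ is obtained by resampling only $S^*$. To see this, take a pair as in Definition 4.1. Replace the $W$-coordinates of both points by one common fresh sample $\omega$. The new pair has the law used in (8), and with probability at least $1-4n\sigma$ neither value of $f$ changes. For large $C_0$, the bound in (8) is at most $n\sigma$. Some fixed $\omega$ therefore makes $s(\cdot,\omega)$ satisfy Definition 4.1 with $5n\sigma=\eta$.

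*Case (i).* Let $s$ be the weighted sum of the children in the bundle. The probability in (8) is zero.

*Case (ii).* If $S^*=\emptyset$, there is nothing to prove. Otherwise $u'$ is a proper descendant of $u$. Let $\Phi_0\le\Phi_1$ be the values of $\tilde h_u$ when $u'$ is forced to $0$ and to $1$, and put $s=\Phi_0+\Phi_1$. The three possible pairs $(\Phi_0,\Phi_1)$ form a chain, and resampling $S^*$ does not change $\tilde h_{u'}$. Hence $s(x)\le s(x')$ implies $\tilde f(x)\le\tilde f(x')$. The event in (8) can thus occur only if $x$ or $x'$ is not regular.

*Case (iii).* Let $S$ be a union of children of $P$. By case (i), we may assume $|P^*|\ge2$. Property (8) is invariant under duality, after negating $s$ and exchanging $x$ with $x'$. So we may assume that Lemma 7.4 holds for $f$ itself.

Fix $x_W$. We claim that, for every node $u$ straddling $P$, the function $\tilde h_u$ is a conjunction of functions that each depend on a single child of $P$. We use induction from the leaves.

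- If $u$ does not split $P$, then $\tilde h_u$ is constant or equals the output of its only major child.
- If $u$ splits $P$, consider the factors in (4). Each one depends on a single child of $P$, or is constant, or equals the output of a straddling child of $u$.

This proves the claim.

Let $v=v(P)$, and consider the children of $v$ that have major inputs in $P$. Let $\mathcal D$ be the set of those whose major inputs lie in a single child of $P$. Each of the others straddles $P$. It therefore has a descendant, possibly itself, that has the same major inputs and splits $P$. Call these descendants $u_1,\dots,u_k$. For fixed $x_W$, their outputs determine the outputs of the straddling children of $v$. By the claim,
$$\bigwedge_j\tilde h_{u_j}=\bigwedge_{C\text{ child of }P}e_C(x_{C^*},x_W)$$
for some Boolean functions $e_C$. Define
$$s=\begin{cases}-1,&\text{if }e_C=0\text{ for some }C\subseteq S,\\ \sum_{c\in\mathcal D:\ L_c^*\subseteq S}w_ch_c,&\text{otherwise.}\end{cases}$$

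Suppose that $x$ and $x'$ are regular and that $s(x)\le s(x')$. If $h_{u_j}(x)=1$ for all $j$, then $s(x')\ge s(x)\ge0$. Every $e_C$ then equals $1$ at $x'$, so the straddling children of $v$ keep their outputs. The weighted sum at $v$ does not decrease, and hence $f(x)\le f(x')$.

Otherwise $h_{u_j}(x)=0$ for some $j$. Let $x''$ agree with $x$ on $L_{u_j}$ and with $x'$ elsewhere. By monotonicity, $f(x'')\le f(x')$. Move from $x$ to $x''$ one coordinate at a time. Each intermediate point has the law of $x$, and only coordinates in $P^*\setminus L_{u_j}$ are changed. Lemma 7.4(b) therefore gives
$$\mathbb P\big(h_{u_j}(x)=0,\ f(x)\neq f(x'')\big)\lesssim t^{1/2}.$$
A union bound over $j$ proves (8). ∎

#### 7.2.3 Proof of Lemma 7.6

**Step 0: removing exact factors.** Call $j$ a *factor* if $G=0$ whenever $z_j=0$. Equivalently, $\sum_{i\ne j}w_i<\theta$. The bound on $\alpha$ is proved in Steps 1 and 2 without any assumption on factors.

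For the bound on $g(m^{c\to0})$, there is nothing to prove if $c$ is a factor. If it is not, then neither is $d$, because $w_d\le w_c$. In that case we fix all factors to $1$ and obtain a gate $G'$ with no factors. If $\lambda$ is the probability that all factors equal $1$, then $g=\lambda g'$ and $\lambda\ge g(m)\ge\sigma/2$. The hypotheses hold for $G'$ with $\beta\lambda$ and $\delta/\lambda$ in place of $\beta$ and $\delta$. (If $\delta/\lambda>1$, the conclusion is trivial.) In Steps 3 and 4 we may therefore assume that $G$ has no factors.

**Step 1: from three coordinates to a whole side.** Let $m^\circ$ be obtained from $m$ by resetting at most four coordinates to $\frac12$, and take expectations under $m^\circ$. Write $z=(a,b)$ according to the partition $A,B$. Put $G_A(a)=\mathbb E_bG(a,b)$ and $G_B(b)=\mathbb E_aG(a,b)$. For any $\bar w\ge\max_{j\in B}w_j$, set
$$Y=\sum_{j\in B}w_jb_j/\bar w,\qquad\kappa=\mathrm{Cov}(G,Y)/R(m^\circ),$$
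$$\psi(a)=\mathrm{Cov}_b\big(G(a,b),Y\big)-\kappa\big(\alpha+\beta G_A(a)\big).$$
We claim that
$$\mathbb E|\psi|\lesssim\delta.\tag{9}$$

Fix $j\in B$ and $J\subseteq A$ with $|J|\le3$. Consider the box in which each coordinate $i\in J$ ranges over $[m_i^\circ/2,\,(1+m_i^\circ)/2]$ and the other coordinates agree with $m^\circ$. On this box the product measure is at least $\frac18$ of that of $m^\circ$. Hence $R\ge R(m^\circ)/8\ge\sigma/256$ there. Since $\partial_i(\partial_jg/R)=\Delta_{ij}/R^2$, the function
$$\psi_j=\partial_jg-\frac{\partial_jg(m^\circ)}{R(m^\circ)}\,R$$
satisfies $|\psi_j|\lesssim\delta$ on the box. It is multilinear, so the bound extends to $[0,1]^J$ at the cost of a factor $27$.

Now $\psi(a)=\sum_{j\in B}(w_j/\bar w)\mathrm{Var}(b_j)\,\psi_j(a,m_B^\circ)$. It follows that $|\mathbb E\psi(a^{J\to y})|\lesssim\delta$ for all $y$. On the other hand, with $y_0=\mathbb EY+\kappa\beta$,
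$$\psi(a)=\mathbb E_b\big[G(a,b)(Y-y_0)\big]-\kappa\alpha .\tag{10}$$
As $\sum_{i\in A}w_ia_i$ increases, points $b$ enter the set $\{G=1\}$ in decreasing order of $Y$. So $\psi$ is first nondecreasing and then nonincreasing in that sum. Lemma 7.3 now gives (9). The same statement holds with $A$ and $B$ exchanged.

**Step 2: the bound on $\alpha$.** Assume $\alpha>0$. Reset $c$, $d$, and a heaviest input on each side to $\frac12$. Let $d'$ be the chosen heaviest input of $B$, and take $\bar w=w_{d'}$.

We have $\partial_{d'}g(m^\circ)\ge\partial_dg(m^\circ)$. Indeed, if $d'\ne d$, the difference equals $\mathbb E[G\mid z_{d'}=1,z_d=0]-\mathbb E[G\mid z_{d'}=0,z_d=1]\ge0$. By Lemma 7.1, $\partial_dg(m^\circ)\ge\sigma/32$. Therefore $\kappa\ge\mathrm{Cov}(G,Y)\ge\sigma/128$.

Since $|Y-\mathbb EY|\le n$,
$$n\min\{G_A(a),1-G_A(a)\}\ge\mathrm{Cov}_b\big(G(a,b),Y\big)\ge\kappa\alpha-|\psi(a)| .$$
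Put $\nu=\sigma\alpha/(256n)$. By (9) and Markov's inequality, the event $\mathcal E_A=\{G_A\notin[\nu,1-\nu]\}$ has probability $\lesssim\delta/\alpha$. By symmetry, so does $\mathcal E_B=\{G_B\notin[\nu,1-\nu]\}$.

However, one of these two events has probability at least $\nu$. Suppose $\mathbb P(\mathcal E_A)<\nu$, and choose $a_0\notin\mathcal E_A$ with the least weighted sum. The points $b$ with $G(a_0,b)=1$ have probability at least $\nu$. Each of them has $G(a,b)=1$ for all $a\notin\mathcal E_A$, so each belongs to $\mathcal E_B$.

It follows that $\nu\lesssim\delta/\alpha$, which gives $\alpha\lesssim\delta^{1/2}$.

**Step 3: heavy inputs are approximate factors.** Let $w_{\max}$ be the largest weight. We show that, for inputs $i,j$ on opposite sides,
$$w_i\ge\max\Big\{w_j,\frac{w_{\max}}{2n}\Big\}\ \text{ and }\ \partial_jg(m)\ge\frac\sigma2\quad\Longrightarrow\quad\rho:=g(m^{i\to0})\lesssim\delta^{1/4}.\tag{11}$$

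By symmetry, take $i\in A$. Reset only $i$ and $j$ to $\frac12$, and put $X(a)=\sum_{k\in A}w_ka_k/w_{\max}$. Apply (9) and (10) with the sides exchanged. Since $\kappa\lesssim1$ and $\alpha\lesssim\delta^{1/2}$, there is a constant $x_0$ such that
$$U(b):=\mathbb E_a\big[G(a,b)(X(a)-x_0)\big]\quad\text{satisfies}\quad\mathbb E|U|\lesssim\delta^{1/2}.$$

Say that $(b,b')$ *separates* $(a,a')$ if
$$G(a,b)=G(a',b')=1,\qquad G(a,b')=0,\qquad X(a')-X(a)\ge\tfrac1{2n}.$$
For fixed $b,b'$ and independent $a,a'$, we claim that
$$\mathbb P\big((b,b')\text{ separates }(a,a')\big)\le2n\big(|U(b)|+|U(b')|\big).\tag{12}$$
The event is empty unless $G(\cdot,b)\ge G(\cdot,b')$. In that case
$$\mathbb E\big[(G(a,b)-G(a,b'))\,G(a',b')\,(X(a')-X(a))\big]=G_B(b)U(b')-U(b)G_B(b').$$
The integrand is nonnegative, and it is at least $1/(2n)$ on the event. This proves (12).

Draw three independent points $(a_0,b_0)$, $(a_1,b_1)$, $(a_2,b_2)$. Put $a_2^+=a_2^{i\to1}$ and $b_1^-=b_1^{j\to0}$. Let $\mathcal B$ be the event that:

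- coordinate $i$ is zero in both $a_0$ and $a_2$, and $X(a_0)\le X(a_2)$;
- $G(a_0,b_0)=G(a_2,b_2)=1$;
- $G(a_1,b_1)=1$ and $G(a_1,b_1^-)=0$.

Then $\mathbb P(\mathcal B)\ge\frac12(\rho/4)^2(\sigma/8)$. On $\mathcal B$ we have $X(a_2^+)\ge X(a_0)+\frac1{2n}$, and there are two cases.

- Suppose $G(a_0,b_1)=0$. Let $a'$ be whichever of $a_1,a_2^+$ has the larger value of $X$. Then $(b_0,b_1)$ separates $(a_0,a')$.
- Suppose $G(a_0,b_1)=1$. Since $w_i\ge w_j$, we have $G(a_2^+,b_1^-)=1$. Let $a$ be whichever of $a_0,a_1$ has the smaller value of $X$. Then $(b_1,b_1^-)$ separates $(a,a_2^+)$.

Thus $\mathcal B$ is covered by four separation events. In each of them, the two $A$-points are independent of each other and of the $B$-points. Each point has density at most $2$ relative to its law under $m^\circ$. By (12), $\mathbb P(\mathcal B)\lesssim\mathbb E|U|\lesssim\delta^{1/2}$. This proves (11).

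**Step 4: the remaining case.** If $w_c\ge w_{\max}/(2n)$, apply (11) to $(c,d)$ and we are done. Otherwise let $\mathcal H=\{i:w_i\ge w_{\max}/(2n)\}$. Every $i\in\mathcal H$ is heavier than both $c$ and $d$, and one of these two lies on the side opposite to $i$. By (11), under the original means $m$,
$$\mathbb P\big(G=1\text{ and }z_i=0\text{ for some }i\in\mathcal H\big)\lesssim\delta^{1/4}.$$
If this probability is at least $\sigma/2$, then $1\lesssim\delta^{1/4}$ and the conclusion is trivial.

Suppose it is smaller. The event $\{G(z)=1,\ G(z^{d\to0})=0\}$ has probability $m_d\,\partial_dg(m)\ge\sigma/2$. It therefore contains a point with $z_{\mathcal H}=\mathbf 1$. Since $d\notin\mathcal H$, we get $\sum_{i\in\mathcal H}w_i<\theta$. The weights outside $\mathcal H$ sum to at most $w_{\max}/2$, so $\sum_iw_i-w_{\max}<\theta$. The heaviest input is then a factor, contrary to Step 0. ∎

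### 7.3 Accuracy of the merged estimates (Proof of Theorem 4.3)

Put $e(S)=\mathbb E|f_S-\varphi_S|$. Let $\Lambda(S)$ be the probability that $f$ changes when $x_S$ is resampled conditionally on the value of $\varphi_S$. We use three lemmas, whose proofs follow the main argument.

**Lemma 7.7.** If $S$ is $N^{-3}$-ordered, then $\Lambda(S)\le2e(S)+4/N$.

**Lemma 7.8.** Singletons satisfy $e(S)\le2/N$. If $S$ is partitioned into segments $S_1,\dots,S_k$ with $2\le k\le30$, then $e(S)\le3\sum_i\Lambda(S_i)+8/N$.

**Lemma 7.9.** A segment of size $r\ge2$ is a disjoint union of at most five segments, each of size at most $r/2$.

We use induction on $r=|S|$. Lemma 7.8 covers $r=1$. For $r\ge2$, Lemma 7.9 and the hypothesis give a partition into at most thirty ordered segments $S_i$, each of size at most $r/2$. By induction and Lemma 7.7, $\Lambda(S_i)\le80|S_i|^4/N$. Since $\sum_i|S_i|^4\le r^4/8$, Lemma 7.8 gives
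$$e(S)\le\frac{30r^4+8}{N}\le\frac{38r^4}{N}.$$
This proves Theorem 4.3. ∎

#### 7.3.1 Proof of Lemma 7.7

For $a,a'\in\{0,1\}^S$, let $b$ denote the remaining coordinates, and put
$$\chi(a,a')=\min\big\{\mathbb P_b(f(a,b)>f(a',b)),\ \mathbb P_b(f(a,b)<f(a',b))\big\}.$$
Then
$$\mathbb P_b\big(f(a,b)\ne f(a',b)\big)=|f_S(a)-f_S(a')|+2\chi(a,a').$$
Average this identity over the pair $(a,a')$ that defines $\Lambda(S)$. Since $\varphi_S(a)=\varphi_S(a')$, the first term contributes at most $2e(S)$.

To bound the second term, let $a,a'$ be independent. For each level set $c$ of $\varphi_S$, put $\chi_c=\mathbb E[\chi(a,a')\mathbf 1\{a,a'\in c\}]$. Definition 4.1 gives $\sum_c\chi_c\le2N^{-3}$, and clearly $\chi_c\le\mathbb P(c)^2$. Summing over the level sets of positive probability, the second term contributes
$$2\sum_c\frac{\chi_c}{\mathbb P(c)}\le2\sum_c\sqrt{\chi_c}\le2\sqrt{2(N+1)N^{-3}}\le\frac4N .\qquad∎$$

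#### 7.3.2 Proof of Lemma 7.8

Compare the value $y$ chosen for a cell $c$ with the grid value nearest to $\mathbb E[f\mid c]$. This gives
$$\big|\mathbb E[f\mathbf 1_c]-y\,\mathbb P(c)\big|\le\frac{\mathbb P(c)}N+\frac1{JN}.$$
Each candidate is therefore within $2/N$ of $\mathbb E[f\mid\text{cell}]$ in $L^1$. This proves the statement for singletons.

For the given partition, obtain $x'$ by resampling each $x_{S_i}$ conditionally on $\varphi_{S_i}$. Doing this one piece at a time preserves the input distribution, so $\mathbb P(f(x)\ne f(x'))\le\sum_i\Lambda(S_i)$. Given their common cell, $x_S$ and $x'_S$ are independent and identically distributed. Hence
$$\mathbb E\big|f_S-\mathbb E[f\mid\text{cell}]\big|\le\mathbb E|f_S(x)-f_S(x')|\le\sum_i\Lambda(S_i).$$
The corresponding candidate $\varphi^*$ thus has error $e^*\le\sum_i\Lambda(S_i)+2/N$.

Every estimate for $\varphi^*$ in the selection step has absolute value at most $e^*+1/N$. The same is then true of the selected candidate $\varphi_S$. With $\xi=\mathrm{sign}(\varphi_S-\varphi^*)$, we get
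$$\mathbb E|\varphi_S-\varphi^*|=\mathbb E[(\varphi_S-f)\xi]+\mathbb E[(f-\varphi^*)\xi]\le2e^*+2/N.$$
Therefore $e(S)\le3e^*+2/N$, as required. ∎

#### 7.3.3 Proof of Lemma 7.9

First suppose that the segment is a node $D$ of $T$. Let $E$ be the lowest node below or equal to $D$ with $|E|>r/2$. Then $D\setminus E$ and the two children of $E$ give at most three suitable pieces.

For a segment $D\setminus D'$ with $D'\neq\emptyset$, let $E$ be the lowest node on the path from $D$ to $D'$ with $|E\setminus D'|>r/2$. Let $E'$ be the next node on this path, and let $E''$ be its sibling. Both $D\setminus E$ and $E'\setminus D'$ have size at most $r/2$. The node $E''$ has size at most $r$. If it is not a singleton, split it into at most three pieces as in the first case. ∎

### 7.4 Learning the network (Proof of Theorem 4.4)

Assume that all estimates are accurate. If $V=\emptyset$, then (2) gives $\mathrm{Var}(f)\le2n\tau$. An estimate of $\mathbb Ef$ within $1/4$ then identifies a constant with error at most $4n\tau$.

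Otherwise, resampling the inputs outside $V$ shows that $\mathbb E|f-f_V|\le4n\tau$. Theorems 4.2 and 4.3 give
$$\mathbb P(\hat f\ne f)\le2\,\mathbb E|f-\varphi_V|\le\frac{76n^4}{N}+8n\tau\le\varepsilon .$$

It remains to bound the cost. The set $Q$ has $O(n^7)$ elements. Each of $\partial_iF(q)$ and $\partial_{ij}F(q)$ is a linear combination, with known bounded coefficients, of $O(1)$ expectations $\mathbb E[f\mid x_J=y]$ with $J\subseteq V$ and $|J|\le9$. In particular, $p$ need not be known. The conditioning events have probability at least $\tau^9$, and $|\partial_iF(q)|\ge4^{-7}\tau$. Expectations of inverse-polynomial accuracy therefore determine $K$ within $\gamma$. The blocks are computed in polynomial time by Lemma 7.2.

Stage 2 considers polynomially many partitions, each with at most $(N+1)^{30}$ cells. Every candidate is evaluated by a tree of fewer than $2n$ tables.

Altogether, the algorithm needs $\mathrm{poly}(n,1/\varepsilon)$ expectations of efficiently computable bounded functions, each to inverse-polynomial accuracy. We use fresh examples for each one. Hoeffding's inequality and a union bound complete the proof. ∎
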